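# Dynamic Streaming Diameter in Metrics with No Low-dimensional Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard way to approximate the diameter of a point set under insertions and deletions is to embed the metric into $l_\infty^D$ and keep about $D$ counters. We show that for finite metrics this method can be exponentially far from optimal.

We give an explicit $N$-point metric in which a randomized algorithm maintains the *exact* diameter of a dynamic set (without repeated points) using $O(\log N)$ bits. Yet for constant $c$, every embedding of this metric with distortion $c$ into any normed space has dimension $N^{\Omega(1/c)}$, and so does every asymmetric embedding into $l_\infty$. No metric is harder to embed, up to the constant in the exponent. The same method gives an $O(1)$-approximation for sets, using $O(\log^2 N)$ bits, in the bounded-degree expanders $SL_3(\mathbb Z/q\mathbb Z)$.

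If points may have unbounded multiplicities, and streams unbounded length, we show that every bounded-degree expander needs $N^{\Omega(1/c)}$ bits for a constant approximation factor $c$. Even in that model embeddings are not optimal. For each constant $c$, we construct metrics in which $\mathrm{polylog}(N)$ integer counters give the exact diameter, while distortion $c$ needs dimension $2^{\Omega(\sqrt{\log N/\log\log N})}$.

## 1 Introduction

Diameter is easy in $l_\infty^D$, because each coordinate can be handled separately. Indyk [Ind03] exploited this for Euclidean point sets. He used randomized (*asymmetric*) embeddings into $l_\infty$ to obtain dynamic and streaming algorithms for diameter and furthest neighbor. His streaming algorithm extends to streams with deletions, where it gives a $c$-approximation for $n$ points in space about $n^{2/(c^2-1)}$ (see [KPSW25, PSW26]). For an arbitrary $N$-point metric, Khanna, Padaki, Singal and Waingarten [KPSW25] obtained space $N^{O(1/c)}$ by the same route, starting from Matoušek's embedding [Mat96].

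Recent lower bounds suggest that this route is the only one. For random graph metrics, [KPSW25] prove that $N^{\Omega(1/c)}$ bits are needed. For Euclidean space, Padaki, Singal and Waingarten [PSW26] and Giliberti and Hajiaghayi [GH26] prove lower bounds with exponent $\tilde\Omega(1/c^2)$. In each case the space is governed by the dimension of the best embedding into $l_\infty$. An equivalence of this kind, between algorithms and embeddings, is known for sketching distances in normed spaces [AKR15]. Does a small-space algorithm for diameter always yield a low-dimensional embedding?

We show that it does not. Our first result (Theorem 3.1) is an explicit metric in which the exact diameter of a dynamic set can be maintained with as much memory as a constant number of points. This metric needs dimension $N^{\Omega(1/c)}$ for distortion $c$, in any normed space. By [Mat96], *every* metric embeds into $l_\infty$ with dimension $N^{O(1/c)}\log N$ for constant $c$. So a logarithmic-space exact algorithm implies nothing about embeddability, beyond the constant in the exponent.

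The phenomenon also occurs in familiar spaces. The Cayley graphs of $SL_3(\mathbb Z/q\mathbb Z)$ are classical expanders, and expanders are the standard obstruction to embeddings [LLR95, Mat97, Nao17]. We approximate the diameter of a dynamic set of their vertices within a constant factor using $O(\log^2 N)$ bits (Theorem 3.2). The best previous bound we know for these graphs is the general one, $N^{O(1/c)}$.

Our second result concerns points with arbitrary multiplicities, the model in which the lower bound of [KPSW25] is proved. Here too, embeddings can be exponentially worse than the best algorithm (Theorem 4.1).

Our third result identifies the target that replaces $l_\infty$: the space of *flags* of linear subspaces. An embedding into flags gives a linear sketch. Conversely, in the model of [KPSW25], an algorithm for a metric with integer distances gives an embedding into flags over $\mathbb Q$ (Theorem 5.1). In that model every bounded-degree expander needs polynomial space (Theorem 5.2). Hence on the very same graph, the diameter of a set is exponentially cheaper than the diameter of a multiset. In particular, the reduction of [KPSW25] to rational linear sketches cannot be extended to algorithms that are only required to handle sets.

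| Ref | Metric | Multiplicities | Appr. | Space (bits) | Dimension for distortion $c$ |
|---|---|---|---|---|---|
| [KPSW25] | any | polynomial | $c$ | $N^{O(1/c)}$ | $N^{O(1/c)}$ |
| [KPSW25] | random graph | unbounded | $c$ | $N^{\Omega(1/c)}$ | $N^{\Omega(1/c)}$ |
| Thm 3.1 | degree metric | 0/1 | exact | $O(\log N)$ | $N^{\Omega(1/c)}$ |
| Thm 3.2 | $SL_3(\mathbb Z/q\mathbb Z)$ | 0/1 | $O(1)$ | $O(\log^2N)$ | $N^{\Omega(1/c)}$ |
| Thm 4.1 | unipotent matrices | any, up to $m$ | exact | $\mathrm{polylog}(N)\log 2m$ | $2^{(\log N)^{1/2-o(1)}}$ or more |
| Thm 5.2 | bounded-degree expanders | unbounded | $c$ | $N^{\Omega(1/c)}$ | $N^{\Omega(1/c)}$ |

*Table 1: Diameter in streams with deletions, for constant $c$. The first row assumes polynomial aspect ratio.*

**Our techniques.** The points of our metrics are invertible matrices, and the distance between $x$ and $y$ measures the "degree" of $x^{-1}y$. Matrices of degree at most $r$ form a linear subspace, so a ball can be recognized from a random linear combination of its points. The algorithm keeps a random combination of the points and a random combination of their inverses. It multiplies the two and outputs the degree of the product.

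An embedding cannot imitate this. A short random walk changes a Lipschitz function very little, but in our metrics it already makes distant points statistically indistinguishable. Over $\mathbb F_2$ this follows from expansion. Over $\mathbb Q$ expanders are ruled out by Theorem 5.2. There we use a nilpotent group, in which two steps of a walk hide a translation by a central element of large degree.

Several ingredients are borrowed. That ranks can be much smaller than covering numbers is familiar from Shannon capacity [Hae79], index coding [BBJK06] and communication complexity [dW03], and ranks were brought to the diameter problem in [KPSW25]. What is added here is a gap for a metric, at all distance scales and for large distortion. Testing a product by random combinations goes back to Freivalds [Fre77]. The dimension bound for expanders in general norms is due to Naor [Nao17], and we use a short argument via John's theorem (compare [LS21]). Our estimate for the nilpotent group is an integer analogue of the angle estimates between root subgroups in [EJ10]. The distance between flags is that of Goldman and Iwahori [GI63], and Theorem 5.2 uses Forster's method [For02]. Separations between other turnstile models appear in [KP20].

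## 2 Preliminaries

**Notation.** $(M,d)$ is a metric space with $N$ points, known to the algorithm, and $B(x,r)$ is a closed ball. Logarithms are base 2. A stream consists of $\pm1$ updates to a vector $v\in\mathbb Z^M$, and is chosen independently of the algorithm's random bits. The final $v$ is nonnegative, and $\Delta$ denotes the diameter of its support. A *$c$-approximation* outputs a number in $[\Delta/c,\Delta]$ with probability at least $2/3$. In a *set stream* the final $v$ lies in $\{0,1\}^M$. Our upper bounds count the stored random bits.

A map $f$ from $M$ to a normed space has *distortion* $c$ if
$$d(x,y)/c\le\|f(x)-f(y)\|\le d(x,y)\quad\text{for all }x,y.$$
The same definition applies to other target metrics. A random map is an *asymmetric embedding* with distortion $c$ if, for each fixed pair, each of the two inequalities fails with probability at most $1/100$. After rescaling, this covers embeddings in the sense of [Ind03] whose contraction and expansion probabilities are at most $1/100$.

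**Probability.** The following is standard.

CLAIM 1. *For $\mathbb F\in\{\mathbb F_2,\mathbb Q\}$ there is a random vector $a\in\mathbb F^n$ such that $\Pr[a\cdot w\ne0]\ge1/3$ for every nonzero $w\in\mathbb F^n$. It is generated from $O(\log n)$ random bits, and each entry is computable in time $\mathrm{polylog}(n)$. Over $\mathbb Q$ its entries are $\pm1$.*

Over $\mathbb F_2$, take a small-bias vector [NN93]. Over $\mathbb Q$, take 4-wise independent signs and use $\Pr[Z\neq0]\ge(EZ^2)^2/EZ^4\ge1/3$ for $Z=a\cdot w$. We call such an $a$ a *test vector*. If $a,b$ are independent test vectors, then any fixed nonzero bilinear form is nonzero at $(a,b)$ with probability at least $1/9$.

**Expanders.** A family of metrics is *expanding* if, for a constant $\lambda<1$:

- there is a symmetric stochastic matrix $P$, supported on pairs at distance at most 1, whose eigenvalues other than the top one lie in $[0,\lambda]$;
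- for some $\rho=\Theta(\log N)$, every ball of radius $\rho$ has at most $\sqrt N$ points;
- the diameter is $O(\log N)$.

Shortest-path metrics of regular bounded-degree expanders are expanding.

Let $E_{ij}(u)$ denote the $3\times3$ elementary matrix with $u$ in position $(i,j)$, $i\neq j$. We use two published facts.

CLAIM 2 ([EJ10]). *The group generated by all $E_{ij}(u)$, $u\in\mathbb Z[t]$, has property (T), and is generated by the $E_{ij}(\pm1)$ and $E_{ij}(\pm t)$. Hence there is $\lambda<1$ such that, on each of its finite quotients, the lazy random walk with these generators has all nontrivial eigenvalues in $[0,\lambda]$.*

CLAIM 3 ([LMR00]). *A matrix in $SL_3(\mathbb Z)$ with entries at most $K$ in absolute value is a product of $O(\log 2K)$ matrices $E_{ij}(\pm1)$.*

## 3 Diameter of a set in an expanding metric

Write $\mathbb F_{2^L}=\mathbb F_2[t]/(p(t))$, where $p$ is irreducible of degree $L\ge10$. Let $M_L=SL_3(\mathbb F_{2^L})$, so that $2^{8L-1}\le N\le2^{8L}$. Let $U_0=\{0,I\}$. For $r\ge1$, let $U_r$ be the set of $3\times3$ matrices whose entries are represented by polynomials of degree at most $r$. The *degree metric* is
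$$d(x,y)=\min\{r:\ x^{-1}y\in U_r\text{ and }y^{-1}x\in U_r\}.\tag{1}$$

THEOREM 3.1. *There is a constant $\alpha>0$ such that:*

1. *On set streams, the exact diameter in $M_L$ can be computed using $O(\log N)$ bits and $\mathrm{polylog}(N)$ time per operation.*
2. *For every $c\ge1$, an embedding of $M_L$ with distortion $c$ into any normed space has dimension $\Omega(N^{\alpha/c}/c^2)$. An asymmetric embedding into $l_\infty$ with distortion $c$ has dimension $\Omega(N^{\alpha/c})$.*

We prove this using two lemmas, which are stated in the generality needed in Section 4.

Let $\mathcal A$ be an algebra over $\mathbb F\in\{\mathbb F_2,\mathbb Q\}$. Let $U_0\subseteq U_1\subseteq\dots$ be subspaces such that $1\in U_0$, $U_rU_s\subseteq U_{r+s}$, and $U_h=\mathcal A$ for some $h$. Put $\deg u=\min\{r:u\in U_r\}$. Let $M$ be a finite set of invertible elements with $x^{-1}y\notin U_0$ for distinct $x,y\in M$. Then (1) defines a metric on $M$; the triangle inequality follows from $U_rU_s\subseteq U_{r+s}$.

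LEMMA 3.1. *Let $a,b\in\mathbb F^M$ be independent test vectors, and let*
$$A=\sum_x a_xv_x\,x^{-1},\qquad B=\sum_y b_yv_y\,y.$$
*If $\mathbb F=\mathbb F_2$, assume $v\in\{0,1\}^M$. Then $\deg(AB)\le\Delta$ always, and equality holds with probability at least $1/9$.*

*Proof.* We have $AB=\sum_{x,y}a_xb_yv_xv_y\,x^{-1}y$. Every term lies in the subspace $U_\Delta$, which gives the inequality.

Suppose $\Delta\ge1$. There are $x_0,y_0$ in the support of $v$ with $x_0^{-1}y_0\notin U_{\Delta-1}$. Choose a linear functional $\ell$ that vanishes on $U_{\Delta-1}$ but not at $x_0^{-1}y_0$. Then $\ell(AB)$ is a bilinear form in $(a,b)$, and its coefficient $v_{x_0}v_{y_0}\ell(x_0^{-1}y_0)$ is nonzero in $\mathbb F$. So $\ell(AB)\ne0$ with probability at least $1/9$, and in that case $\deg(AB)=\Delta$. ∎

Both sums are linear in $v$, so they can be maintained in a stream. The largest answer among ten independent copies equals $\Delta$ with probability at least $1-(8/9)^{10}>2/3$.

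The second lemma is the obstruction to embeddings.

LEMMA 3.2. *Let $M$ have diameter at most $h$, let $\nu$ be a probability measure on $M$, and let $(X,Y)$ be a random pair of points. Assign to each possible value $x$ of $X$ or $Y$ a random point $x'\in B(x,r)$, where $r>0$, and write $\bar\phi(x)=E\phi(x')$. Assume that $d(X,Y)\ge\rho$ with probability at least $9/10$, and that*
$$E|\bar\phi(X)-\bar\phi(Y)|^2\le\eta\int|\phi|^2d\nu\quad\text{for all }\phi:M\to\mathbb C.\tag{2}$$
*If $1\le c\le\rho/(100r)$, then:*

- *an embedding with distortion $c$ into a $D$-dimensional normed space has $D\ge\rho^2/(5c^2h^2\eta)$;*
- *an asymmetric embedding with distortion $c$ into $l_\infty^D$ has $D\ge1/(4\eta)$.*

*Proof.* Consider first an ordinary embedding $f$. Translate it so that it vanishes at some point; then $\|f\|\le h$ everywhere. By John's theorem there is a Euclidean norm with $\|u\|\le|u|\le\sqrt D\|u\|$. Summing (2) over orthonormal coordinates gives
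$$E\|\bar f(X)-\bar f(Y)\|^2\le\eta Dh^2.$$
We also have $\|\bar f(x)-f(x)\|\le r$. So when $d(X,Y)\ge\rho$,
$$\|\bar f(X)-\bar f(Y)\|\ge\rho/c-2r\ge\rho/(2c).$$
Comparing the two displays proves the first bound.

Now let $f$ be an asymmetric embedding. Call $x$ *good* for $f$ if $\|f(x)-f(x')\|_\infty\le r$ with probability at least $9/10$ over $x'$. By Markov's inequality, each $x$ is good with probability at least $9/10$ over $f$. Let $\mathcal E$ be the event that $X$ and $Y$ are both good and $\|f(X)-f(Y)\|_\infty\ge100r$. Its probability is at least $1-0.2-0.1-0.01>1/2$. Fix $f$ for which $\Pr[\mathcal E]\ge1/2$.

Let $\omega$ be uniform in $[-1/(10r),1/(10r)]$, and put $\phi_j=e^{i\omega f_j}$ for $j=1,\dots,D$. For good $x$,
$$|\bar\phi_j(x)-\phi_j(x)|\le0.1+2\cdot0.1=0.3.$$
On $\mathcal E$, some $j$ has $u:=|f_j(X)-f_j(Y)|/(10r)\ge10$. For this $j$,
$$E_\omega|\phi_j(X)-\phi_j(Y)|^2=2-2\sin(u)/u\ge1.8.$$
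Hence $E_\omega|\bar\phi_j(X)-\bar\phi_j(Y)|^2\ge(\sqrt{1.8}-0.6)^2\ge1/2$. Summing (2) over $j$ and averaging over $\omega$ gives $D\eta\ge1/4$. ∎

*Proof (of Theorem 3.1).* The sets $U_r$ are $\mathbb F_2$-subspaces, $U_{L-1}$ is the whole matrix algebra, and $U_rU_s\subseteq U_{r+s}$. So Lemma 3.1 applies. Each of the sums $A,B$ takes $9L$ bits. Each test vector, indexed by $9L$-bit strings, takes $O(L)$ bits. This proves part 1.

Next we check that $M_L$ is expanding. It is a quotient of the group in Claim 2, and the generators and their inverses lie in $U_1$. A ball of radius $L/3$ has at most $2^{3L+9}\le\sqrt N$ points. The diameter is less than $L$.

Part 2 holds for every expanding family. Put $r=\lfloor\rho/(100c)\rfloor$. If $r=0$, then $N^{\alpha/c}=O(1)$ and there is nothing to prove. Otherwise, let $X,Y$ be independent uniform points, let $\nu$ be uniform, and let $x'$ be the end of an $r$-step $P$-walk from $x$. Then $d(X,Y)>\rho$ with probability at least $1-N^{-1/2}$. The left side of (2) equals $2\,\mathrm{Var}(P^r\phi)$, so (2) holds with $\eta=2\lambda^{2r}=O(N^{-\alpha/c})$. Since $h=O(\rho)$, Lemma 3.2 gives both bounds. ∎

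**Application to Cayley graphs.** Over the integers, the matrices with small entries do not form a subspace. However, a set of diameter $\Delta$ in a bounded-degree graph has only $2^{O(\Delta)}$ points, and a sum of that many small matrices is still small.

THEOREM 3.2. *Let $M$ be the shortest-path metric of the Cayley graph of $SL_3(\mathbb Z/q\mathbb Z)$ with generators $E_{ij}(\pm1)$. On set streams, the diameter can be approximated within an absolute constant factor using $O(\log^2N)$ bits. The embedding lower bounds of Theorem 3.1 hold for $M$.*

*Proof.* Balls of integer radius $r$ have at most $13^r$ points. By Claim 2 (with $t\mapsto0$) the graphs are bounded-degree expanders, so they have diameter $O(\log q)$ and are expanding. This gives the embedding bounds.

For a matrix $Z$ modulo $q$, let $\|Z\|$ be the least $K$ such that $Z$ has an integer lift with entries in $[-K,K]$. This function is subadditive, and $\|-Z\|=\|Z\|$. There is an absolute constant $C$ such that
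$$\tfrac12\,2^{d(x,y)/C}\le\|x^{-1}y\|\le2^{d(x,y)}.\tag{3}$$
The upper bound holds because multiplying by a generator at most doubles the largest entry.

For the lower bound, put $K=\|x^{-1}y\|\ge1$. If $6K^3+1<q$, the lift has determinant at most $6K^3$ in absolute value and congruent to 1. So its determinant is 1, and Claim 3 gives $d(x,y)=O(\log2K)$. Otherwise $q\le7K^3$, and $d(x,y)=O(\log q)=O(\log 2K)$.

The algorithm keeps the size of the set, and outputs 0 if it is at most 1. It also keeps the sums $A,B$ of Lemma 3.1 modulo $q$, now with independent random bits $a_x,b_y\in\{0,1\}$.

Suppose $\Delta\ge1$. The set has at most $13^\Delta$ points, so (3) gives $\|AB\|\le338^\Delta$. Let $x_0,y_0$ be a pair in the set at distance $\Delta$, and fix all bits except $a_{x_0}$ and $b_{y_0}$. The alternating sum of the four possible values of $AB$ is $x_0^{-1}y_0$. Therefore, with probability at least $1/4$,
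$$\|AB\|\ge\tfrac14\|x_0^{-1}y_0\|\ge\tfrac18\,2^{\Delta/C}.$$

Run five copies, let $K$ be the largest value of $\|AB\|$, and output $\frac1{12}\log(8K+2)$. This number is always at most $\Delta$. It is at least $\Delta/(12C)$ with probability $1-(3/4)^5>3/4$.

The sums take $O(\log N)$ bits. For a fixed final set, success is decided by a read-once branching program of width $N^{O(1)}$ in the random bits. As in [Ind00], we can therefore produce these bits with Nisan's generator [Nis92], using a seed of length $O(\log^2N)$ and losing $1/100$ in the success probability. ∎

## 4 Arbitrary multiplicities

The algorithm of Theorem 3.1 does not see a point of even multiplicity. In this section we work over $\mathbb Q$, where this problem disappears.

THEOREM 4.1. *For all sufficiently large $b$ and all $200\le R\le b$, there is a metric with $2^b\le N\le2^{O(b^2R^3\log b)}$ points such that:*

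1. *A linear sketch with $O(b^2R^2)$ integer counters computes the exact diameter for every nonnegative $v$. It occupies $\mathrm{poly}(b)\log 2m$ bits when the entries of $v$ are at most $m\ge1$ in absolute value.*
2. *For $c\le R/200$, every embedding with distortion $c$ into a normed space has dimension $2^{\Omega(b)}$. So does every asymmetric embedding into $l_\infty$ with distortion $c$.*

For constant $c$, take $R=\lceil200c\rceil$. The dimension is then $2^{\Omega(\sqrt{\log N/\log\log N})}$.

**The group.** Split $k=1+bR$ indices into blocks numbered $0,\dots,R$. Block 0 has size 1, and the others have size $b$. Let $\mathcal A$ be the algebra of rational block upper triangular matrices. Let $U_r$ consist of those whose $(i,j)$ block vanishes whenever $j-i>r$. Let $\Gamma$ be the group of integer matrices in $\mathcal A$ with identity diagonal blocks, with the metric (1). Its diameter is $R$.

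For $1\le i\le R$, let $X_i(C)$ be the identity matrix with $C$ added in block $(i-1,i)$. For $w\in\mathbb Z^b$, let $y_i(w)$ be the identity matrix with $w^T$ added in block $(0,i)$. Thus $X_1(w^T)=y_1(w)$. Direct multiplication shows:

- all the $y_i(w)$ commute with each other;
- $X_i(C)$ commutes with $X_l(C')$ when $|i-l|\ge2$;
- $y_i(w)$ commutes with $X_l(C)$ when $l\ne i+1$;
- for $1\le i<R$,
$$X_{i+1}(C)\,y_i(w)\,X_{i+1}(C)^{-1}=y_i(w)\,y_{i+1}(-C^Tw).\tag{4}$$

Let $z=y_R(e_1)$, so that $d(x,xz)=R$ for every $x$.

**The walk.** Put $T=4^b$. Choose $C_1$ uniformly from $\{-T,\dots,T\}^{1\times b}$ and $C_2,\dots,C_R$ uniformly from $\{-1,0,1\}^{b\times b}$, all independently. Let $\gamma_o$ and $\gamma_e$ be the products of the $X_i(C_i)$ over odd and even $i$, respectively. Both products and their inverses lie in $U_1$. Hence $x'=x\gamma_o\gamma_e$ satisfies $d(x,x')\le2$.

On $l_2(\Gamma)$ define the unitary operators $(\tau(\gamma)\phi)(x)=\phi(x\gamma)$. The operator $A_i=E\,\tau(X_i(C_i))$ is a self-adjoint contraction, since $C_i$ and $-C_i$ have the same distribution. We have $E\phi(x')=(Q\phi)(x)$, where
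$$Q=\prod_{i\text{ odd}}A_i\prod_{i\text{ even}}A_i.$$

The commuting operators $\tau(y_i(w))$, $w\in\mathbb Z^b$, have a joint spectral measure on the torus $(\mathbb R/\mathbb Z)^b$. Put $\delta=2^{-b}$, and let $J$ be the set of points of the torus with every coordinate within $\delta$ of 0. Let $\Pi_i$ be the spectral projection corresponding to $J$. It commutes with $A_l$ for $l\ne i+1$. Put $\epsilon=(2/3)^{b/2}$.

The theorem follows from two claims.

CLAIM 4. *We have $\|(I-\Pi_1)A_1\|\le\epsilon$, and $\|(I-\Pi_{i+1})A_{i+1}\Pi_i\|\le\epsilon$ for $1\le i<R$.*

CLAIM 5. *We have $\|(\tau(z)-I)Q\|\le7\delta+2R\epsilon$.*

*Proof (of Theorem 4.1).* Let $S$ consist of $I$, $z$, $z^{-1}$ and all possible values of $\gamma_o$ and $\gamma_e$. This set is closed under inversion. Each element of $S$ is $I$ plus a strictly block upper triangular matrix, whose entries are bounded by $T$ in the first row and by 1 elsewhere.

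Expand a product of $n$ elements of $S$. A nonzero term has at most $R$ non-identity factors, and only the first of them can use its first row. So the product has entries at most $T(2nk)^R$ in the first row and $(2nk)^R$ elsewhere. For $n\le4b^6$ this gives
$$\log|S^n|=O(b^2R^3\log b),$$
which is less than $b^6$ for large $b$. Consequently some $1\le j\le3b^6$ satisfies $|S^{j+3}|\le2|S^j|$.

Let $F=S^j$ and $M=S^{j+3}$. The size of $M$ is as stated, since $|S|\ge2^b$. Part 1 follows from Lemma 3.1, because the points of $M$ and their inverses are $k\times k$ matrices with $\mathrm{poly}(b)$-bit entries.

For part 2, let $X$ be uniform in $F$, let $Y=Xz$, and let $\nu$ be uniform on $M$. For $x\in F\cup Fz$, the point $x'$ lies in $M$. Extend $\phi:M\to\mathbb C$ by zero to $\Gamma$. By Claim 5,
$$E|\bar\phi(X)-\bar\phi(Y)|^2\le\frac{\|(\tau(z)-I)Q\phi\|^2}{|F|}\le2(7\delta+2R\epsilon)^2\int|\phi|^2d\nu.$$
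Now apply Lemma 3.2 with $r=2$, $\rho=h=R$ and $\eta=2^{-\Omega(b)}$. ∎

It remains to prove the claims.

*Proof (of Claim 4).* At frequency $\theta$, the operator $A_1$ multiplies by
$$\prod_{l=1}^b\frac{\sin((2T+1)\pi\theta_l)}{(2T+1)\sin(\pi\theta_l)}.$$
Every factor has absolute value at most 1. If $\theta\notin J$, some factor has absolute value at most $1/(2\delta(2T+1))\le\epsilon$. This proves the first bound.

For the second, let $\mathsf E$ be the joint spectral measure of the $\tau(y_i(\cdot))$ and $\tau(y_{i+1}(\cdot))$, with frequencies $(\theta,\beta)$. By (4), conjugating $\Pi_i$ by $\tau(X_{i+1}(C))$ gives the projection
$$\Pi^C=\mathsf E(\{(\theta,\beta):\theta-C\beta\in J\}).$$
Take unit vectors $\phi$ in the range of $\Pi_i$ and $\psi$ in the range of $I-\Pi_{i+1}$. The vector $\tau(X_{i+1}(C))\phi$ lies in the range of $\Pi^C$. Therefore
$$|\langle\psi,A_{i+1}\phi\rangle|^2\le E_C\|\Pi^C\psi\|^2\le\sup_{\theta,\ \beta\notin J}\Pr_C[\theta-C\beta\in J].$$

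If $\beta\notin J$, some coordinate $\beta_l$ is more than $\delta$ from 0. Since $\delta<1/4$, the three points $u-\beta_l$, $u$, $u+\beta_l$ cannot all be within $\delta$ of 0, for any $u\in\mathbb R/\mathbb Z$. Condition on all columns of $C$ except the $l$-th. The $b$ coordinates of $\theta-C\beta$ are then independent, and each is within $\delta$ of 0 with probability at most $2/3$. So the supremum is at most $(2/3)^b=\epsilon^2$. ∎

*Proof (of Claim 5).* Let $Q_1=A_1$. Define $Q_{i+1}=A_{i+1}Q_i$ if $i+1$ is odd, and $Q_{i+1}=Q_iA_{i+1}$ if $i+1$ is even. Operators $A_i$ whose indices have the same parity commute, so $Q_R=Q$.

The projection $\Pi_i$ commutes with $A_1,\dots,A_i$, and hence with $Q_i$. Put
$$e_i=\|(I-\Pi_i)Q_i\|=\|Q_i(I-\Pi_i)\|.$$
If $i+1$ is odd, write
$$(I-\Pi_{i+1})Q_{i+1}=(I-\Pi_{i+1})A_{i+1}\Pi_iQ_i+(I-\Pi_{i+1})A_{i+1}(I-\Pi_i)Q_i.$$
Claim 4 gives $e_{i+1}\le\epsilon+e_i$. If $i+1$ is even, split $Q_iA_{i+1}(I-\Pi_{i+1})$ in the same way. The adjoint of the bound in Claim 4 gives the same inequality. As $e_1\le\epsilon$, we get $e_R\le R\epsilon$.

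Finally, $\|(\tau(z)-I)\Pi_R\|\le2\pi\delta\le7\delta$, and $\|\tau(z)-I\|\le2$. Splitting $Q=\Pi_RQ+(I-\Pi_R)Q$ proves the claim. ∎

## 5 Embeddings into flags

A *flag* of height $h$ in $\mathbb F^k$ is an increasing sequence of subspaces $V=(V_i)_{i\in\mathbb Z}$, with $V_i=0$ for $i<0$ and $V_i=\mathbb F^k$ for $i\ge h$. The distance between flags $V$ and $W$ is the least $r\ge0$ such that $V_i\subseteq W_{i+r}$ and $W_i\subseteq V_{i+r}$ for all $i$.

The flags made of coordinate subspaces form an isometric copy of $\{0,\dots,h\}^k\subset l_\infty^k$. The metrics (1) embed isometrically via $V_i(x)=xU_i$. Thus flags include both the usual target space and the metrics of Theorems 3.1 and 4.1.

Call an algorithm *unrestricted* if it is correct on every stream with nonnegative final vector, with no bound on the length of the stream or on the intermediate and final values. Following [KPSW25], its random bits are free. Its *space* $s\ge1$ is the logarithm of the number of states in which it can end on set streams. This convention only strengthens a lower bound.

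THEOREM 5.1.

1. *If $M$ embeds with distortion $c$ into flags of height $h$ in $\mathbb F^k$, then $O(hk)$ linear measurements over $\mathbb F$ give a $c$-approximation to the diameter. This holds for set streams if $\mathbb F=\mathbb F_2$, and for all multiplicities if $\mathbb F=\mathbb Q$.*
2. *Suppose the distances in $M$ are integers bounded by $h$. If there is an unrestricted $c$-approximation with space $s$, then $M$ embeds with distortion $4c$ into flags of height $h$ in $\mathbb Q^k$, where $k=O(s\log N\log2h)$.*

THEOREM 5.2. *For every expanding family there is $\alpha>0$ such that any unrestricted $c$-approximation has space $\Omega(N^{\alpha/c}/\log N)$.*

Both lower bounds use Theorem 4 of [KPSW25], which states the following. Let $g:\mathbb Z^N\to\{0,1,*\}$ be a partial function that is invariant under multiplication by positive integers. Suppose an algorithm with space $s$ computes $g$ on all streams with error $\delta$. Then for every distribution on the domain of $g$ there is an integer matrix $T$, with at most $s$ rows and entries $O(N^{N/2})$, such that some function of $Tv$ equals $g(v)$ with probability $1-O(\delta)$.

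The next lemma follows the fooling-vector argument of the same paper.

LEMMA 5.1. *Suppose there is an unrestricted $c$-approximation with space $s$. For every $r\ge0$ there is an integer matrix $T$ with $O(s\log N)$ rows, whose columns $T_y$ satisfy*
$$T_y\notin\mathrm{span}\{T_q:q\in B(x,r)\}\quad\text{whenever }d(x,y)>2cr.\tag{5}$$

*Proof.* We may assume that some pair has $d(x,y)>2cr$. For nonnegative $v$, let $g(v)=0$ if $\Delta\le2r$ and $g(v)=1$ if $\Delta>2cr$; elsewhere $g=*$. By running $O(\log N)$ copies of the algorithm, we make the error $O(\delta)$ in the cited theorem smaller than $1/(4N^2)$.

Only finitely many matrices meet the size bounds of that theorem. So there are positive integers $K,H$ with the following property. Whenever one of these matrices violates (5) at $(x,y)$, we have
$$KT_y=\sum_{q\in B(x,r)}\beta_qT_q\quad\text{with integers }|\beta_q|\le H.$$

Choose $(x,y)$ uniformly among the pairs with $d(x,y)>2cr$. Choose $w$ uniformly from $\{1,\dots,2NH\}^{B(x,r)}$, and choose a random bit $\sigma$. Put $v=w+\sigma Ke_y$, so that $g(v)=\sigma$. Let $T$ be the matrix supplied for this distribution.

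Suppose $T$ violates (5) at some pair. Conditioned on that pair, $T(w+Ke_y)=T(w+\beta)$. The distributions of $w$ and $w+\beta$ are within total variation distance $1/2$. So any function of $Tv$ errs with conditional probability at least $1/4$, and with overall probability at least $1/(4N^2)$. This is a contradiction. ∎

*Proof (of Theorem 5.1).* For part 1, the diameter of a set of flags equals the largest value of $j-i+1$ such that $0\le i\le j<h$ and $V_i(y)\not\subseteq V_j(x)$ for some $x,y$ in the set. It is 0 if there is no such value.

Using a test vector indexed by pairs (point, basis element), form a random combination $u_i(y)$ of a basis of $V_i(y)$. Using an independent test vector, form a random combination $w_j(x)$ of a basis of the annihilator of $V_j(x)$. For $0\le i,j<h$, maintain
$$u_i=\sum_yv_yu_i(y),\qquad w_j=\sum_xv_xw_j(x).$$
The bilinear form $\langle w_j,u_i\rangle$ in the test vectors is nonzero exactly when some $x,y$ in the support have $V_i(y)\not\subseteq V_j(x)$. So the largest $j-i+1\geq 1$ with $\langle w_j,u_i\rangle\ne0$ (or 0 if there is none) never exceeds the diameter of the flags. It equals that diameter with probability at least $1/9$, and ten copies suffice.

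For part 2, stack the matrices of Lemma 5.1 for $r=0$ and for all powers of two up to $h$. The stacked matrix $T$ satisfies (5) for all these $r$. Inside its column space, define
$$V_i(x)=\mathrm{span}\{T_q:d(q,x)\le i\}.$$
By the triangle inequality, the flags of $x$ and $y$ are at distance at most $d(x,y)$.

For $x\neq y$, take the largest of our values $r$ with $2cr<d(x,y)$. Then $d(x,y)\le4c(r+1)$. By (5), $T_y\in V_0(y)\setminus V_r(x)$. So the distance between the flags is at least $r+1$. ∎

*Proof (of Theorem 5.2).* We use the radial isotropy theorem [KT88, For02]. Consider a finite list of nonzero vectors in a real space $W$, and suppose every proper nonzero subspace $W'$ contains less than a $\dim W'/\dim W$ fraction of them. Then $W$ has an inner product in which the normalized vectors have second moment matrix $I/\dim W$.

Apply Lemma 5.1 with $r=\lfloor\rho/(2c)\rfloor$, and let $k=O(s\log N)$ be the number of rows. We may assume $k<\sqrt N$. Every point is more than $\rho$ from some other point, so by (5) no column is zero.

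For a subspace $W\subseteq\mathbb R^k$, let $\mu(W)$ be the fraction of points $y$ with $T_y\in W$. Choose a nonzero $W$ that maximizes $\mu(W)/\dim W$, and has the least dimension among the maximizers. Then $\mu(W)/\dim W\ge1/k$, and the columns in $W$ satisfy the hypothesis of the radial isotropy theorem. Let $\hat T_y$ be the normalized column if $T_y\in W$, and 0 otherwise.

More than $\sqrt N$ columns lie in $W$. So for every $x$, one of them belongs to a point outside $B(x,\rho)$. By (5), some linear functional vanishes on $\{T_q:q\in B(x,r)\}$ but not on $W$. Restricting it to $W$ and normalizing gives a unit vector $u_x\in W$ with $\langle u_x,\hat T_q\rangle=0$ for all $q\in B(x,r)$.

Consider the function
$$G(x,y)=\langle u_x,\hat T_y\rangle^2=\langle u_x\otimes u_x,\ \hat T_y\otimes\hat T_y\rangle.$$
For independent uniform $x,y$, its mean is $\mu(W)/\dim W\ge1/k$. If instead $y$ is the end of an $r$-step $P$-walk from a uniform $x$, its mean is 0. Both tensors have norm at most 1, so the eigenvalue bound on $P$ shows that the two means differ by at most $\lambda^r$. Hence $k\ge\lambda^{-r}=\Omega(N^{\alpha/c})$. ∎

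## 6 Additional observations and open problems

The sketch of Lemma 3.1 also answers furthest neighbor distance queries. The distance from a query $q\in M$ to the furthest point of the set is at least $\max(\deg(q^{-1}B),\deg(Aq))$. By the same proof, equality holds with probability at least $1/3$.

Theorems 3.1 and 3.2 also limit the methods available for lower bounds. For set streams, neither a spectral gap nor the absence of low-dimensional embeddings can by itself imply a polynomial space bound.

Three questions remain. First, what is the space complexity for sets of vertices in a *random* 3-regular graph? Our algorithms depend on arithmetic structure, and Theorem 5.2 needs unbounded multiplicities.

Second, how large can the gap be when multiplicities are unrestricted? Theorem 4.1 gives a dimension that is exponential in a power of the space, but not polynomial in $N$. We also do not know whether multiplicities up to $\mathrm{poly}(N)$ already make every expander hard.

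Third, is there a geometric characterization for set streams? Theorem 5.1 has a converse only for unrestricted algorithms, and its first part counts measurements rather than bits. The algorithm of Theorem 3.2, which adds small numbers modulo $q$, suggests that approximate subgroups will be needed as well as subspaces.
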